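# A Simple 5-Approximation for Reconciliation k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *reconciliation k-median* problem asks for k cluster centers that are close both to the data and to one another. Spoerhase et al. (2023) gave a $(6.5+\epsilon)$-approximation by reducing it to facility location with exactly k open facilities. They solve the latter problem by modifying the LP-rounding algorithm of Charikar and Li (2012).

In this paper, we give a short, self-contained proof of their theorem that needs no linear programming or rounding. The reduction loses its factor 2 only on opening costs, and single-swap local search has enough slack in these costs to absorb the loss. The analysis uses one bijection and the triangle inequality. It also improves the ratio to $5+\epsilon$ and lowers the running time.

## 1 INTRODUCTION

Cluster centers sometimes have to work together. The members of a committee, for instance, should represent their electorate, but they should also be able to reach an agreement. Ordozgoiti and Gionis (2019) modeled this with *reconciliation k-median*. Given clients $C$ and facilities $F$ in a metric space, one selects k facilities and pays two costs. The *service cost* is the total distance from the clients to their nearest selected facilities. The *disagreement cost* is $\lambda$ times the total distance between pairs of selected facilities.

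Spoerhase et al. (2023, Theorem 2.3) obtained the first constant ratio for general instances. They showed that a $\beta$-approximation for *exact k-facility location* yields a $2\beta$-approximation for reconciliation k-median, and deduced the ratio $6.5+\epsilon$ in time $\tilde{\mathcal O}(k^3|F|(|F|^2+|C|^2)/\epsilon^2)$. Their reduction is short, and the work lies in reaching $\beta=3.25+\epsilon$. For this they import the analysis of Charikar and Li (2012), with its splitting, filtering, bundling, matching and sampling phases. They then build gadgets for the dependent rounding of Gandhi et al. (2006), so that exactly k distinct facilities are opened. They also analyze local search, obtaining $\beta=7+\epsilon$ and hence the ratio $14+\epsilon$.

**Our Contributions.** First, we prove the whole theorem by elementary means, including the reduction and the running time. No outside result is used. The LP, its rounding and the gadgets are replaced by a swap inequality whose proof has three short cases (Lemma 3.1).

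Second, the proof gives a stronger statement. Our algorithm is deterministic, has ratio $5+\epsilon$, and runs in time $\mathcal O(k^2|F|^2|C|\log(n/\epsilon))$, where $n=|C|+|F|$.

**Our Techniques.** A black-box use of the reduction needs $\beta\le 3.25$ to reach 6.5, which is beyond single-swap local search. Our main observation is that this requirement can be avoided. The reduction preserves the service cost and distorts only the disagreement cost, which it turns into opening costs. An algorithm that loses a factor $\beta_c$ on service and $\beta_f$ on opening therefore yields the ratio $\max\{\beta_c,2\beta_f\}$. Local search achieves $(\beta_c,\beta_f)=(5,2)$, so the reduction does not increase its ratio.

To obtain these two factors, we pair the current solution with a reference solution by a bijection and test the k resulting swaps. The bijection fixes every facility that the two solutions share. Hence every test solution has exactly k facilities, and the cardinality needs no repair.

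**Related Work.** The reduction and Lemma 2.4 are due to Spoerhase et al. (2023). Arya et al. (2004) proved that single swaps have locality gap 5 for k-median, and we follow their approach to convergence. Devanur et al. (2005) proved the same gap for facility location with *at most* k facilities, where the search may also open or close a facility. Gupta and Tangwongsan (2008) simplified both proofs.

Section 4.2 of Gupta and Tangwongsan is the closest source for Lemma 3.1. The nearest-facility map, the pairing, the double counting of some swaps and the rerouting of clients come from there. We recast their argument client by client, verify it under the exact cardinality constraint, and keep its two coefficients apart. Separate accounting of service and opening costs is standard in facility location (Charikar and Guha, 1999). Our initial solution adapts the farthest-first traversal of Gonzalez (1985).

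For k-median itself, the case $\lambda=0$, much smaller ratios are known by more involved methods; see, for example, Cohen-Addad et al. (2025) and Buhai et al. (2026). For general $\lambda$, we are not aware of an earlier simplification or improvement of the $6.5+\epsilon$ result.

## 2 CONSTANT-FACTOR APPROXIMATION

This section states the main theorem and derives it from a guarantee for local search, which is proved in Section 3.

### Preliminaries and Problem Definitions

Let $C$ and $F$ be nonempty finite sets, not necessarily disjoint, let $d$ be a metric on $C\cup F$, and let $1\le k\le|F|$. A *k-set* is a subset of $F$ with exactly k elements. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$. The service cost of $S$ is $c(S)=\sum_{j\in C}d(j,S)$, where $d(j,S)=\min_{i\in S}d(j,i)$ and $d(j,\varnothing)=\infty$. Distances are given as a table, and running times count arithmetic operations and comparisons.

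**Definition 2.1.** In REC k-MEDIAN we are also given $\lambda\ge0$. We seek a k-set $S$ minimizing
$$\mathrm{cost}_{\mathrm{RC}}(S)=c(S)+D(S),\qquad\text{where } D(S)=\frac\lambda2\sum_{i,i'\in S}d(i,i').$$
The minimum is denoted by $\mathrm{OPT}_{\mathrm{RC}}$.

**Definition 2.2.** In EXACT k-FACILITY LOCATION (EXACT k-FL) we are instead given opening costs $f_i\ge0$ for $i\in F$. We seek a k-set $S$ minimizing
$$\mathrm{cost}(S)=c(S)+f(S),\qquad\text{where } f(S)=\sum_{i\in S}f_i.$$

**Reduction.** Following Spoerhase et al., we try each $m\in F$ as an *anchor*. We run an algorithm for EXACT k-FL with the opening costs $f^m_i=\lambda(k-1)\,d(i,m)$ and call its output $S^m$. Among these $|F|$ sets, we return one with the least $\mathrm{cost}_{\mathrm{RC}}$.

**Theorem 2.3.**

*(i) A $\beta$-approximation for* EXACT k-FL *that takes time $t$ yields a $2\beta$-approximation for* REC k-MEDIAN *that takes time $\mathcal O(|F|t)$.*

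*(ii) For every $\epsilon\in(0,1]$,* REC k-MEDIAN *has a deterministic $(5+\epsilon)$-approximation that takes time $\mathcal O(k^2|F|^2|C|\log(n/\epsilon))$.*

Since $2|F||C|\le|F|^2+|C|^2$, part (ii) implies both the ratio and the time bound of Spoerhase et al.

**Analysis.** We first compare disagreement costs with opening costs.

**Lemma 2.4.** *Every k-set $S$ satisfies $D(S)\le f^m(S)$ for all $m\in F$, and $f^m(S)\le2D(S)$ for some $m\in S$.*

*Proof.* For the first claim, sum $d(i,i')\le d(i,m)+d(i',m)$ over the unordered pairs of distinct elements of $S$. Each element lies in $k-1$ pairs. For the second claim, note that $\sum_{m\in S}f^m(S)=2(k-1)D(S)$, and take the smallest of the k terms. □

The other ingredient is the following guarantee.

**Theorem 2.5.** *Given an instance of* EXACT k-FL *and $\epsilon\in(0,1]$, one can deterministically compute, in time $\mathcal O(k^2|F||C|\log(n/\epsilon))$, a k-set $S$ such that*
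$$\mathrm{cost}(S)\le(5+\epsilon)\,c(O)+(2+\epsilon)\,f(O)\qquad\text{for every k-set }O.$$

*Proof of Theorem 2.3.* Suppose that the algorithm used in the reduction returns a set of cost at most $\beta_c\,c(O)+\beta_f\,f(O)$ for every k-set $O$. Let $O$ be optimal for REC k-MEDIAN. By Lemma 2.4 there is an anchor $m$ with $f^m(O)\le2D(O)$, and
$$\begin{aligned}
\mathrm{cost}_{\mathrm{RC}}(S^m)&\le c(S^m)+f^m(S^m)\le\beta_c\,c(O)+\beta_f\,f^m(O)\\
&\le\beta_c\,c(O)+2\beta_f\,D(O)\le\max\{\beta_c,2\beta_f\}\,\mathrm{OPT}_{\mathrm{RC}}.
\end{aligned}$$
For (i), take $\beta_c=\beta_f=\beta$. For (ii), use Theorem 2.5 with $\epsilon/2$, which gives the ratio $\max\{5+\epsilon/2,\,4+\epsilon\}\le5+\epsilon$.

There are $|F|$ calls. Preparing a call and evaluating its output takes time $\mathcal O(|F|+k|C|+k^2)$. This is at most linear in the input size, so as usual it is absorbed in $t$. It is also within the time bound of Theorem 2.5. □

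## 3 APPROXIMATING EXACT k-FACILITY LOCATION

We prove Theorem 2.5 using Algorithm 1. Its first phase builds a rough solution, whose only purpose is to make the running time independent of the magnitudes of the costs. Its second phase repeatedly performs the best swap.

> **Algorithm 1: Single-Swap Local Search**
>
> **input** An instance $(C,F,k,d,f)$ and $\epsilon\in(0,1]$.
>
> 1. Start with $S:=\varnothing$ and repeat k times: pick a client $j$ maximizing $d(j,S)$, and add to $S$ a facility $i\in F\setminus S$ minimizing $d(j,S+i)+f_i$.
> 2. Repeat $T=\lceil2k\ln(3n/\epsilon)\rceil$ times: replace $S$ by a cheapest set among $S$ and the sets $S-s+i$ with $s\in S$ and $i\in F\setminus S$.
>
> **return** $S$.

### 3.1 The Swap Inequality

**Lemma 3.1.** *For any k-sets $S$ and $O$, there are a bijection $\pi\colon O\to S$ and weights $w_x\in\{1,2\}$, for $x\in O$, such that every $S_x:=S-\pi(x)+x$ is a k-set and*
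$$\sum_{x\in O}w_x\big(\mathrm{cost}(S_x)-\mathrm{cost}(S)\big)\le5c(O)+2f(O)-\mathrm{cost}(S).$$

*Proof.* Map each $x\in O$ to a nearest facility $\eta(x)\in S$. For each $s\in\eta(O)$, choose an element of $\eta^{-1}(s)$ nearest to $s$ and call it the *leader* of $s$. A facility in $S\cap O$ is mapped to itself and is its own leader. (If distinct facilities may be at distance zero, break ties this way.)

The map $\eta$ is injective on the leaders, so we can choose a bijection $\pi\colon O\to S$ that agrees with $\eta$ on them. Put $w_x=1$ if $x$ is a leader and $w_x=2$ otherwise. If $x\in S$, then $\pi(x)=x$ and $S_x=S$. If $x\notin S$, then $S_x$ arises from $S$ by a swap. In both cases $|S_x|=k$.

Since $\pi$ is a bijection, $1\le w_x\le2$ and $f\ge0$, the opening costs contribute
$$\sum_{x\in O}w_x\,(f_x-f_{\pi(x)})\le2f(O)-f(S).\tag{1}$$

Now fix a client $j$, and put $\delta_x=d(j,S_x)-d(j,S)$. Let $s\in S$ and $o\in O$ be facilities nearest to $j$ in these sets, at distances $a=d(j,s)$ and $b=d(j,o)$. Note that $d(s,o)\le a+b$. We claim that
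$$\sum_{x\in O}w_x\delta_x\le5b-a.\tag{2}$$
Let $u=\pi^{-1}(s)$. For $x\ne u$ we have $s\in S_x$, so $\delta_x\le0$. Thus we may drop all terms except those of $o$ and $u$. Also $\delta_o\le b-a$, because $o\in S_o$.

*Case 1: $o=u$.* The sum is at most $w_o(b-a)\le2b-a$.

*Case 2: $o\ne u$ and $\eta(o)\ne s$.* Then $\eta(o)\in S_u$, and
$$d(j,\eta(o))\le b+d(o,\eta(o))\le b+d(o,s)\le a+2b.$$
Hence $\delta_u\le2b$. Since $\delta_o\le0$, we have $w_o\delta_o\le\delta_o$. The sum is at most $(b-a)+2\cdot2b=5b-a$.

*Case 3: $o\ne u$ and $\eta(o)=s$.* Then $u$ is the leader of $s$ and $o$ is not a leader, so $w_u=1$ and $w_o=2$. We have $u\in S_u$, and by the choice of the leader,
$$d(j,u)\le a+d(s,u)\le a+d(s,o)\le2a+b.$$
Hence $\delta_u\le a+b$. The sum is at most $2(b-a)+(a+b)=3b-a$.

This proves (2). Summing (2) over all clients and adding (1) gives the lemma. □

### 3.2 Bounding the Running Time

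Lemma 3.1 already shows that a local optimum costs at most $5c(O)+2f(O)$. It remains to see that Algorithm 1 comes close to this bound in $T$ rounds.

**Lemma 3.2.** *After the first phase, $\mathrm{cost}(S)\le3n\,\mathrm{cost}(O)$ for every k-set $O$.*

*Proof.* Put $R=\mathrm{cost}(O)$. Consider a step that picks client $j$, and let $o\in O$ be nearest to $j$. Since $|S|<k$, there is an $i\in O\setminus S$ with $o\in S+i$, and it satisfies $d(j,S+i)+f_i\le R$. So the facility actually added has opening cost at most $R$, and $d(j,S)\le R$ from then on.

Let $j_1,\dots,j_k$ be the clients picked, and let $j_{k+1}$ be a client farthest from $S$ at the end of the phase. For some $p<q$, the clients $j_p$ and $j_q$ share a nearest facility in $O$, so $d(j_p,j_q)\le2R$. When $j_q$ was picked, it was farthest from $S$, and $d(j_q,S)\le2R+d(j_p,S)\le3R$. All clients therefore end within $3R$ of $S$, and $\mathrm{cost}(S)\le(3|C|+k)R\le3nR$. □

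*Proof of Theorem 2.5.* Fix a k-set $O$ and put $U=5c(O)+2f(O)$. Suppose that a round of the second phase starts from $S$ and lowers the cost by $g\ge0$. Every set $S_x$ of Lemma 3.1 is a candidate in this round, and the weights sum to at most $2k$. Hence $-2kg\le U-\mathrm{cost}(S)$, that is,
$$\big(\mathrm{cost}(S)-g\big)-U\le\Big(1-\frac1{2k}\Big)\big(\mathrm{cost}(S)-U\big).$$
Iterating and using Lemma 3.2, we see that the output satisfies
$$\mathrm{cost}(S)-U\le e^{-T/(2k)}\cdot3n\,\mathrm{cost}(O)\le\epsilon\,\big(c(O)+f(O)\big).$$

Each step of the first phase takes time $\mathcal O(k|C|+|F|)$. In each round of the second phase, we find the two nearest facilities of $S$ for every client in total time $\mathcal O(k|C|)$. Each of the at most $k|F|$ swaps can then be evaluated in time $\mathcal O(|C|)$. The overall time is $\mathcal O(Tk|F||C|)=\mathcal O(k^2|F||C|\log(n/\epsilon))$. □

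## 4 CONCLUSION, LIMITATIONS, AND FUTURE WORK

Guessing an anchor and performing single swaps approximates reconciliation k-median within $5+\epsilon$. The argument also covers the method k-UFL+LS that Spoerhase et al. implemented. By Lemmas 2.4 and 3.1, it has ratio 5 when all anchors are tried and each search reaches a local optimum.

Our proof bypasses their $(3.25+\epsilon)$-approximation for EXACT k-FL and does not recover that ratio for the auxiliary problem. We also do not treat their sparsification scheme. The locality gap 5 is tight already for $\lambda=0$ (Arya et al., 2004). It would be interesting to know whether the recent ratios for k-median extend to all $\lambda$.
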